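\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\title{From Local to Global Optimality in Time-Limited $\mathcal H_2$ Model Order Reduction of Symmetric SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-limited $\mathcal H_2$ model order reduction is a nonconvex problem, and the usual methods aim only at its first-order optimality conditions. We determine how much these conditions guarantee for single-input single-output systems with $A=A^\top\le0$ and $C=B^\top$. Every reduced model with real poles that satisfies them on $[0,T]$ has an error at most $32\sqrt\kappa$ times the global minimum over all models of the same order. Here $\kappa\le 1+T\|A\|$ is the condition number of $I-TA$. The factor depends on neither the full nor the reduced order. As a consequence, $O(\log^2(2\kappa))$ additional states make such a model as accurate as the global minimizer. Both growth rates in $\kappa$ are sharp. For the same class of systems, we prove that all global minimizers are stable, with simple real poles and positive residues. We also give an iteration that never increases the error and converges from every initial model to an exact solution of the conditions. Finally, for systems with a spectral density that is log-concave on a logarithmic scale, including power-law kernels, the solution with real poles is unique and is the global minimizer.
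\end{abstract}

\section{Introduction}

Let a linear time-invariant system with a single input and a single output (SISO) be given by
\begin{equation}\label{sys:full}
\Sigma:\quad \dot{\mathbf x}(t)=A\mathbf x(t)+Bu(t),\quad \mathbf x(0)=0,\qquad y(t)=C\mathbf x(t),
\end{equation}
with $A\in\R^{n\times n}$. Model order reduction replaces it by
\begin{equation}\label{sys:red}
\hat\Sigma:\quad \dot{\hat{\mathbf x}}(t)=\hat A\hat{\mathbf x}(t)+\hat Bu(t),\quad \hat{\mathbf x}(0)=0,\qquad \hat y(t)=\hat C\hat{\mathbf x}(t),
\end{equation}
where $\hat A$ has size $r\ll n$. If only a bounded interval $[0,T]$ matters, a natural objective is the time-limited $\mathcal H_2$-error
\begin{equation}\label{eq:norm}
\|\Sigma-\hat\Sigma\|_{\mathcal H_{2,T}}=\Big(\int_0^T|C\ee^{At}B-\hat C\ee^{\hat At}\hat B|^2\,dt\Big)^{1/2}.
\end{equation}
It bounds $\max_{[0,T]}|y-\hat y|$ for inputs of unit energy.

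Reduction on a bounded interval goes back to \cite{GJ}. Goyal and Redmann \cite{GR} derived first-order necessary conditions for a minimum of \eqref{eq:norm}. They also proposed a variant of the iterative rational Krylov algorithm (IRKA) \cite{GAB} that meets these conditions approximately. They expected exact solutions of the conditions to be good models on $[0,T]$, and asked for a scheme that produces them. Sinani and Gugercin \cite{SG} gave an interpolatory form of the conditions. Optimization-based schemes were developed in \cite{SG,DKM,SS}; in \cite{SS}, bounded iterates of a discrete-time gradient method are shown to converge to a stationary point. These works do not compare a stationary point with the global minimum.

This comparison is the subject of the present paper. We treat state-space symmetric systems,
\begin{equation}\label{eq:sym}
A=A^\top\le0,\qquad C=B^\top,
\end{equation}
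which describe RC networks, relaxation processes and diffusion with collocated input and output. On the infinite horizon, they correspond to the approximation of completely monotone functions \cite{Kam} and of Markov functions. There, IRKA converges locally to local minimizers \cite{FBG}. Uniqueness is known under a restriction on the support of the measure \cite{BW}, and for large $r$ under a regularity assumption \cite{BSW2}, but it fails in general \cite{BSW1}. These results rest on rational interpolation, whereas the transfer function of a time-limited system is not rational.

Our main result, Theorem \ref{thm:main}, states that under \eqref{eq:sym} \emph{every} model $\hat\Sigma$ of order $r$ with real poles that satisfies the first-order conditions obeys
\[
\|\Sigma-\hat\Sigma\|_{\mathcal H_{2,T}}\le 32\sqrt{\kappa}\,\min_{\tilde\Sigma\text{ of order }r}\|\Sigma-\tilde\Sigma\|_{\mathcal H_{2,T}},\qquad \kappa=\operatorname{cond}_2(I-TA).
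\]
The competitors $\tilde\Sigma$ may be nonsymmetric, unstable or not diagonalizable. No spectral gap and no smallness of the error is assumed. To our knowledge, no bound of this kind has been published for the time-limited conditions.

Section \ref{sec:setting} fixes the setting and collects some facts on zeros. In Section \ref{sec:exact}, we show that global minimizers have real poles, construct a convergent iteration for the exact conditions, and prove a uniqueness theorem. Section \ref{sec:global} contains the main result and converts it into a number of additional states. The examples in Section \ref{sec:examples} show that both estimates have the correct growth in $\kappa$.

\section{Symmetric Systems and Problem Setting}\label{sec:setting}

We write $\eps_x(t)=\ee^{-xt}$ and $D=d/dt$. The inner product and the norm of $L^2(0,T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Under \eqref{eq:sym}, the impulse response of \eqref{sys:full} is
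\begin{equation}\label{eq:h}
h(t)=\int\eps_x(t)\,d\mu(x),
\end{equation}
where $\mu$ is a positive measure on the spectrum of $-A$. More generally, we admit any positive measure $\mu$ on $[0,\infty)$ with $h\in L^2(0,T)$. \emph{Throughout, $\supp\mu$ has more points than the reduced order}, since otherwise $h$ can be realized exactly.

The impulse response $g$ of a model of order at most $r$ solves $q(-D)g=0$ for a monic polynomial $q$ of degree $r$. We denote by $\cE_r$ the infimum of $\|h-g\|$ over all such $g$, with complex $q$ and $g$ allowed. For $\sigma\in\R^r$, let
\[
p_\sigma(x)=\prod_{j=1}^r(x-\sigma_j),\qquad W_\sigma=\ker p_\sigma(-D)^2,\qquad d(\sigma)=\|h-\Pi_\sigma h\|,
\]
where $\Pi_\sigma$ is the orthogonal projection onto the $2r$-dimensional space $W_\sigma$.

\begin{defn}\label{def:crit}
A real function $g$ is a \emph{real critical model} of order $r$ if, for some $\lambda\in\R^r$,
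\begin{equation}\label{eq:crit}
p_\lambda(-D)g=0\qquad\text{and}\qquad h-g\perp W_\lambda .
\end{equation}
\end{defn}

For $g=\sum_jc_j\eps_{\lambda_j}$ with distinct $\lambda_j$ and $c_j\ne0$, condition \eqref{eq:crit} says that the derivatives of $\|h-g\|^2$ with respect to all $c_j$ and $\lambda_j$ vanish. It is thus the first-order condition of \cite{GR} for a minimal SISO model with the real poles $-\lambda_j$.

We use the finite Laplace transform $\cL f(z)=\int_0^Tf(t)\ee^{-zt}dt$. For real $f\in L^2(0,T)$,
\begin{equation}\label{eq:pairing}
\langle h,f\rangle=\int\cL f\,d\mu,
\end{equation}
and $f\perp W_\sigma$ if and only if $\cL f/p_\sigma^2$ is entire. In particular, \eqref{eq:crit} is the Hermite interpolation condition of \cite{SG}.

If $\cL f(z_0)=0$, then $\cL f(z)/(z-z_0)$ is the transform of $\int_0^t\ee^{z_0(t-s)}f(s)\,ds$. Partial fractions therefore give the following \emph{division rule}: if $R$ is rational and bounded at infinity, and $R\,\cL f$ is entire, then $R\,\cL f$ is the transform of a function in $L^2(0,T)$.

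The next lemma is classical, see \cite{KS}. Zeros are always counted with multiplicity.

\begin{lem}\label{lem:zeros}
Let $P$ be a monic polynomial of degree $k$ with real roots, and let $f\not\equiv0$ be real analytic on an open interval.
\begin{itemize}
\item[(i)] If $f$ has $m$ zeros, then $P(D)f$ has at least $m-k$ zeros. If $P(D)f\equiv0$, then $f$ has at most $k-1$ zeros. A sum of real exponentials has at most as many zeros as its coefficients, ordered by exponent, have sign changes.
\item[(ii)] If $P(D)f$ has no zero, then $f$ has at most $k$ zeros. If it has $k$ zeros, then $f$ has the sign of $P(D)f$ to the right of the last one.
\item[(iii)] If $f\in L^2(0,T)$ and $\cL f$ has $k$ real zeros, then $f$ changes sign at least $k$ times in $(0,T)$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) consists of Rolle's theorem for $(D-z)f=\ee^{zt}(\ee^{-zt}f)'$ and Descartes' rule. It implies the first claim of (ii). If $f$ has $k$ zeros, the last being $t_0$, and $P(z)=0$, then $f_1=(D-z)f$ has $k-1$ zeros up to $t_0$ and none beyond. The second claim follows by induction from $f(t)=\int_{t_0}^t\ee^{z(t-s)}f_1(s)\,ds$. In (iii), $f$ is orthogonal to a Chebyshev space of dimension $k$.
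\end{proof}

We often apply (ii) when $f$ has $k$ zeros and $P(D)f=\alpha\ee^{zt}$. In that case $\alpha\neq0$ by (i).

\begin{lem}\label{lem:pos}
Let $\sigma,\lambda\in\R^r$ and $g\in W_\lambda$, and suppose that $f=h-g\perp W_\sigma$. Then $f>0$ on $[T,\infty)$, and $\cL f/p_\sigma^2>0$ on $\R$. The same holds with $\eps_x$ in place of $h$ if $p_\lambda(x)\ne0$.
\end{lem}
\begin{proof}
We have $p_\lambda(-D)^2f=\int p_\lambda^2(x)\eps_x\,d\mu>0$ on $(0,\infty)$. By Lemma \ref{lem:zeros}(iii), $f$ changes sign $2r$ times in $(0,T)$. By (ii), it has no further zero and is positive on $[T,\infty)$. By (iii) again, $\cL f/p_\sigma^2$ has no real zero. Since $f(T)>0$, it is positive near $-\infty$. The proof for $\eps_x$ is identical.
\end{proof}

\section{Exact Optimality Conditions and Model Order Reduction}\label{sec:exact}

In this section, we solve \eqref{eq:crit} by freezing the space $W_\lambda$ and updating the model. Each step is a generalized Gaussian quadrature. We need the Markov--Krein theorem on principal representations \cite[Chapter II]{KS} in the following form. Suppose that $2r$ continuous functions span a Chebyshev space on a compact interval, and that a finite positive measure gives a positive integral to each nonzero nonnegative element of this space. Then some positive measure with exactly $r$ atoms, all in the interior, gives the same integrals on the space.

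\begin{prop}\label{prop:step}
For each $\sigma\in\R^r$, there is exactly one real model $g_\sigma$ of order at most $r$ with real poles such that $h-g_\sigma\perp W_\sigma$. It has the form
\begin{equation}\label{eq:form}
g_\sigma=\sum_{j=1}^rc_j\eps_{\lambda_j},\qquad c_j>0,\qquad \inf\supp\mu<\lambda_1<\dots<\lambda_r<\sup\supp\mu .
\end{equation}
The vectors $c$ and $F(\sigma):=\lambda$ depend analytically on $\sigma$. Moreover,
\begin{equation}\label{eq:descent}
d(F(\sigma))\le\|h-g_\sigma\|\le d(\sigma),
\end{equation}
and the second inequality is strict unless $F(\sigma)$ is a rearrangement of $\sigma$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:zeros}(i) and (iii), a nonzero exponential polynomial of order at most $2r$ with real exponents is never orthogonal to $W_\sigma$. This proves uniqueness. It also shows that the pairing of $W_\lambda$ and $W_\sigma$ is nondegenerate.

Let $I\subset[0,\infty]$ be the smallest compact interval containing $\supp\mu$. For $0\neq f\in W_\sigma$, the function $(1+x)\cL f(x)$ is continuous on $I$, with the value $f(0)$ at infinity. It has at most $2r-1$ zeros by Lemma \ref{lem:zeros}. If it is nonnegative, then it cannot vanish at $r+1$ points, because interior zeros are double. The measure $d\mu/(1+x)$ is finite since $h\in L^1(0,T)$. Hence the Markov--Krein theorem and \eqref{eq:pairing} give \eqref{eq:form}.

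The space $W_\sigma$ has a basis that is analytic in $\sigma$, namely the fundamental solutions of its differential equation. The derivatives of $g_\sigma$ with respect to $(c,\lambda)$ form a basis of $W_\lambda$. Thus the implicit function theorem gives analyticity.

The first inequality in \eqref{eq:descent} holds because $g_\sigma\in W_\lambda$. For the second, put $f_0=h-\Pi_\sigma h$ and $f_1=h-g_\sigma$. Then $\langle f_1,h\rangle=\langle f_1,f_0\rangle=d(\sigma)^2-\langle g_\sigma,f_0\rangle$, so that
\[
\|f_1\|^2=\langle f_1,h\rangle-\langle f_1,g_\sigma\rangle=d(\sigma)^2-\sum_{j=1}^rc_j\big(\cL f_0(\lambda_j)+\cL f_1(\lambda_j)\big).
\]
By Lemma \ref{lem:pos}, the $j$th summand is nonnegative, and it vanishes only if $p_\sigma(\lambda_j)=0$.
\end{proof}

The real critical models are therefore exactly the $g_\lambda$ with $F(\lambda)=\lambda$. Each has the asymptotically stable symmetric realization
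\begin{equation}\label{eq:real}
\hat A=-\diag(\lambda_1,\dots,\lambda_r),\qquad \hat B=\hat C^\top=(\sqrt{c_1},\dots,\sqrt{c_r})^\top .
\end{equation}
Unstable and oscillating models have a finite error on $[0,T]$, so they are admissible competitors. We now show that they are never optimal.

\begin{thm}\label{thm:minimizers}
Let $q(-D)g=0$, where $q$ is monic with roots $\tau_1,\dots,\tau_r\in\mathbb C$, and put $\sigma_j=|\tau_j|$. Then
\begin{equation}\label{eq:moduli}
d(\sigma)\le\|h-g\|,
\end{equation}
with strict inequality unless all $\tau_j\ge0$. Furthermore, $\cE_r=\min_{\sigma\in[0,\infty)^r}d(\sigma)$, the infimum $\cE_r$ is attained, and every global minimizer is a real critical model.
\end{thm}
\begin{proof}
Let $f_0=h-\Pi_\sigma h$ and $U=\cL f_0/p_\sigma^2$, which is positive on $\R$ by Lemma \ref{lem:pos}. Let $\bar q$ be the polynomial with the conjugate coefficients. By the division rule, $q\bar qU=\cL f$ for a real $f\in L^2(0,T)$, and $\int_0^Tfg\,dt=0$. For $\omega\in\R$ and $x\ge0$, we have
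\[
|\ii\omega-\tau|\,|\ii\omega-\bar\tau|\le\omega^2+|\tau|^2,\qquad |x-\tau|\ge\big|x-|\tau|\big|.
\]
The first inequality and Plancherel's theorem give $\|f\|\le\|f_0\|=d(\sigma)$. The second gives
\[
\|h-g\|\,d(\sigma)\ge\langle h,f\rangle=\int|q|^2U\,d\mu\ge\int p_\sigma^2U\,d\mu=d(\sigma)^2>0 .
\]
If some $\tau_j\notin[0,\infty)$, then $\supp\mu$ contains a point $x>0$ with $q(x)\ne0$. There $|q(x)|>|p_\sigma(x)|$, so the inequality is strict.

Next, we show that $d$ attains its infimum on $[0,\infty)^r$. Take a minimizing sequence whose first $l$ coordinates converge to $\sigma'\in\R^l$, while the others tend to infinity. For $\phi\in C_c^\infty(0,T)$, the functions
\[
\prod_{j\le l}(D-\sigma_j)^2\prod_{j>l}(1-D/\sigma_j)^2\phi
\]
are orthogonal to $W_\sigma$ and converge in $L^2$ to $p_{\sigma'}(D)^2\phi$. These limits are dense in $W_{\sigma'}^\perp$, so $\inf d\ge d(\sigma')$. If $l<r$, then Lemma \ref{lem:pos} at order $l$ shows that $h-\Pi_{\sigma'}h$ is not orthogonal to any $\eps_x$ with $p_{\sigma'}(x)\ne0$. Appending such nodes would lower $d$ below its infimum. Hence $l=r$.

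By \eqref{eq:descent} and \eqref{eq:moduli}, $\cE_r=\min d$, and $g_\sigma$ attains this value whenever $\sigma$ minimizes $d$. If $g$ is any global minimizer, then equality holds in \eqref{eq:moduli} and \eqref{eq:descent}. Thus $\tau=\sigma=F(\sigma)$ up to ordering, and $g=\Pi_\sigma h=g_\sigma$.
\end{proof}

These results lead to Algorithm \ref{alg}. The large system enters it only through
\[
\cL h(s)=B^\top(sI-A)^{-1}(I-\ee^{-sT}\ee^{AT})B,
\]
that is, through $\ee^{AT}B$ and shifted solves, as in \cite{GR}. The projection step of \cite{GR} is replaced by $2r$ scalar equations in $2r$ unknowns. Numerical methods for such equations are given in \cite{MRW}. Our analysis assumes that they are solved exactly.

\begin{algorithm}[ht]
\caption{Iteration for the exact time-limited conditions}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $h$ as in \eqref{eq:h}, the horizon $T$, and any initial model of order $r$.
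\Statex \textbf{Output:} The reduced matrices \eqref{eq:real}.
\State Let $\sigma_1\le\dots\le\sigma_r$ be the moduli of the initial poles.
\While{not converged}
\State Find $g=\sum_jc_j\eps_{\lambda_j}$ of the form \eqref{eq:form} such that $(\cL h-\cL g)/p_\sigma^2$ is entire.
\State Set $\sigma\gets\lambda$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:conv}
No step of Algorithm \ref{alg}, including the first, increases the error. If $\mu$ has compact support, in particular under \eqref{eq:sym}, then there are finitely many real critical models of order $r$, and the iterates converge to one of them from every initial model.
\end{thm}
\begin{proof}
The first claim follows from \eqref{eq:moduli} and \eqref{eq:descent}. For compact support, the iterates and the fixed points of $F$ lie in a compact set. Every limit point $\sigma$ of the iterates satisfies $d(F(\sigma))=d(\sigma)$, so it is a fixed point. Hence the differences of consecutive iterates tend to zero. Convergence follows once the set of fixed points is shown to be finite.

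Let $F(\lambda)=\lambda$ and $F'(\lambda)\xi=\xi\ne0$. Write $p=p_\lambda$ and $E=\cL(h-g_\lambda)$. Let $\dot g$ be the derivative of $g_\sigma$ at $\lambda$ in the direction $\xi$, and let $k$ be the number of sign changes of the sequence $(\xi_jp'(\lambda_j))_j$. Since
\[
p(-D)\dot g=\sum_jc_j\xi_jp'(\lambda_j)\eps_{\lambda_j},
\]
the function $\dot g$ has at most $r+k$ real zeros. Differentiating the interpolation conditions gives
\[
\cL\dot g(\lambda_j)=0,\qquad(\cL\dot g)'(\lambda_j)=E''(\lambda_j)\xi_j,
\]
where $E''(\lambda_j)>0$ by Lemma \ref{lem:pos}. Thus $\cL\dot g/p$ has at least $k$ real zeros, and $\dot g$ changes sign $r+k$ times in $(0,T)$. Consequently, $\dot g(T)\ne0$.

It follows that $\ker(F'(\lambda)-I)$ has dimension at most one. By the implicit function theorem, the fixed points near $\lambda$ are then the zeros of an analytic function on an analytic arc. So either $\lambda$ is isolated, or the whole arc consists of fixed points. The non-isolated fixed points therefore form a compact curve without boundary, on which $\sigma\mapsto g_\sigma(T)$ has no critical point. This curve must be empty.
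\end{proof}

We close this section with a class of systems for which the limit is the global minimizer. The result is modeled on the uniqueness of locally optimal quantizers for log-concave densities \cite{Kie}. The monotonicity used in the proof is of the type of Markov's theorem on quadrature nodes.

\begin{thm}\label{thm:unique}
Let $d\mu=w(x)\,dx$, where $s\mapsto\ln w(\ee^s)\in[-\infty,\infty)$ is concave. The support may be unbounded. Then, for every $r$ and $T$, there is exactly one real critical model. It is the unique global minimizer, and Algorithm \ref{alg} converges to it geometrically from every initial model.
\end{thm}
\begin{proof}
Let $0<\sigma_1<\dots<\sigma_r$, $\lambda=F(\sigma)$ and $f=h-g_\sigma$. Fix $j$. By the nondegeneracy of the pairing, there is $\phi=\sum_i(\alpha_i+\beta_it)\eps_{\sigma_i}$ whose transform $\Phi=\cL\phi$ satisfies
\[
\Phi(\lambda_i)=0,\qquad\Phi'(\lambda_i)=\delta_{ij}\qquad(i=1,\dots,r).
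\]
These are $2r-1$ zeros. By Lemma \ref{lem:zeros}, $\phi$ has exactly $2r-1$ zeros, all in $(0,T)$, and $\Phi$ has no further real zero. Hence $(x-\lambda_j)\Phi(x)\ge0$ on $\R$, and letting $x\to-\infty$ shows that $\phi<0$ on $[T,\infty)$. The function $p_\sigma(-D)\phi=-\sum_i\beta_ip_\sigma'(\sigma_i)\eps_{\sigma_i}$ is nonzero and has $r-1$ zeros. So all $\beta_i$ are nonzero and of one sign, and letting $t\to\infty$ gives $\beta_i<0$.

We differentiate $\langle h-g_\sigma,\phi\rangle=0$ with respect to $\sigma_i$, keeping all $\alpha_l$ and $\beta_l$ fixed. This gives
\begin{equation}\label{eq:mono}
c_j\frac{\partial\lambda_j}{\partial\sigma_i}=-\beta_i(\cL f)''(\sigma_i)>0 .
\end{equation}
Next, $\phi(a\,\cdot)\in W_{a\sigma}$ for $a>0$, and $\cL(t\phi')(x)=T\phi(T)\ee^{-xT}-\Phi(x)-x\Phi'(x)$. Differentiating $\langle h-g_{a\sigma},\phi(a\,\cdot)\rangle=0$ at $a=1$ therefore gives
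\begin{equation}\label{eq:euler}
c_j\sum_i\sigma_i\frac{\partial\lambda_j}{\partial\sigma_i}=\langle f,t\phi'\rangle=c_j\lambda_j+T\phi(T)f(T)-\int x\Phi'(x)\,d\mu(x).
\end{equation}
The boundary term is negative by Lemma \ref{lem:pos}. For $a>1$, concavity implies
\[
\Phi(x)\big(w(x/a)w(\lambda_j)-w(\lambda_j/a)w(x)\big)\ge0\qquad(x>0).
\]
Since $w(\lambda_j)>0$ and $\int\Phi\,d\mu=\langle g_\sigma,\phi\rangle=0$, we obtain $\int\Phi(ax)\,d\mu(x)\ge0$, with equality at $a=1$. The bound $|x\Phi'(x)|=O(1/(1+x))$ permits differentiation at $a=1$. So the integral in \eqref{eq:euler} is nonnegative.

In the coordinates $\ln\sigma_i$, the Jacobian of $F$ thus has positive entries and row sums less than one. The strictly increasing vectors form a convex set, on which $F$ strictly decreases distances in the maximum norm. Hence $F$ has at most one fixed point. It has one by Theorem \ref{thm:minimizers}, which also identifies it with the global minimizer. From the first step on, an orbit stays in a ball around this point. By \eqref{eq:form} and the continuity of $F$, it then stays in a compact convex set of strictly increasing vectors, where the row sums are uniformly less than one.
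\end{proof}

\section{Distance from Global Optimality}\label{sec:global}

For general $\mu$, there can be several real critical models, and we now bound the error of each of them. After rescaling time, we may assume $T=1$. We fix a real critical model $g$ with nodes $0<\lambda_1<\dots<\lambda_r$ and write $p=p_\lambda$, $W=W_\lambda$, $\Pi=\Pi_\lambda$ and $N=2r$.

The plan is as follows. We express $\|h-g\|$ through a positive measure $\rho$. We then show that criticality forces $\rho$ to agree, up to a factor of two, with a measure that annihilates all functions $1/(x-\lambda_j)$. This orthogonality controls the characteristic polynomial of any competitor, and so gives a test function that bounds its error from below.

For a monic polynomial $Q$ of degree $N$ with real roots, let $v_Q$ solve
\begin{gather*}
Q(D)p(-D)^2v_Q=0,\\
v_Q^{(i)}(0)=0\ \ (i\le N-2),\qquad v_Q^{(N-1)}(0)=1,\qquad v_Q^{(i)}(1)=0\ \ (i\le N-1).
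\end{gather*}
By Lemma \ref{lem:zeros}(i), $v_Q$ exists, is unique, and has only the $2N-1$ prescribed zeros. As $N$ is even, $v_Q$ is positive on $(0,1)$ and on $(1,\infty)$. Integration by parts gives
\begin{equation}\label{eq:parts}
Q(x)\,\cL v_Q(x)=\eps_x(0)+\langle Q(D)v_Q,\eps_x\rangle,\qquad Q(D)v_Q\in W .
\end{equation}
We set
\[
v=v_{p^2},\qquad\tilde v(t)=v(1-t),\qquad \ell=p^2\cL v,\qquad\Theta=\cL\tilde v/\cL v,\qquad\psi_x=\eps_x-\Pi\eps_x .
\]
The function $\tilde v$ solves the same differential equation as $v$, and it is negative on $(1,\infty)$.

\begin{lem}\label{lem:kernel}
The function $\Theta$ is positive and decreasing, and $\Theta(0)=1$. For $x,x'\ge0$, we have $\psi_x(0)=\ell(x)$ and
\begin{equation}\label{eq:kernel}
\langle\psi_x,\psi_{x'}\rangle=\ell(x)\ell(x')K(x,x'),\qquad K(x,x')=\frac{1-\Theta(x)\Theta(x')}{x+x'},
\end{equation}
with $K(0,0)$ defined by continuity. The kernel $K$ is positive and decreasing in $x$, and $K(x,x')\le\ee\,K(x+1,x')$.
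\end{lem}
\begin{proof}
If $f_1,f_2>0$ on $(0,1)$ and $f_1/f_2$ increases, then $\cL f_1/\cL f_2$ decreases. Indeed, its derivative is minus the covariance of $t$ and $f_1/f_2$ under the density proportional to $f_2\eps_x$. For any constant $c$, the function $\tilde v-cv$ has $2N-2$ zeros at the endpoints, and hence at most one in $(0,1)$. So $\tilde v/v$ is injective there. It is positive and tends to zero at $t=0$, so it increases. This proves the claims on $\Theta$.

By \eqref{eq:parts}, the functional $f\mapsto f(0)+\langle p(D)^2v,f\rangle$ takes the value $\ell(x)$ at $\eps_x$. It therefore annihilates $W$, and applying it to $\psi_x$ gives $\psi_x(0)=\ell(x)$. The same computation with $\tilde v$ gives $\psi_x(1)=\ell(x)\Theta(x)$. Since $\psi_x'+x\psi_x\in W$, integrating $(\psi_x\psi_{x'})'$ over $(0,1)$ yields \eqref{eq:kernel}.

Let $V'+x'V=v-\Theta(x')\tilde v$ with $V(0)=0$. Then $V(1)=\cL\tilde v(x')-\Theta(x')\cL v(x')=0$, and hence
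\[
K(x,x')=\cL V(x)/\cL v(x).
\]
The function $V$ has zeros of order $N$ at both endpoints. It solves an equation of order $2N+1$ with real characteristic roots, and $v$ solves the same equation. As above, $V>0$ and $V/v$ increases on $(0,1)$. So $K$ is positive and decreasing in $x$. Finally, $\cL V(x)\le\ee\,\cL V(x+1)$ and $\cL v(x)\ge\cL v(x+1)$.
\end{proof}

The next lemma makes our constants independent of $r$.

\begin{lem}\label{lem:compare}
For $0<t<1$, the value $v_Q(t)$ increases with each root of $Q$. Moreover, let $v_{j,z}=v_Q$ for $Q(x)=p(x)^2(x-z)/(x-\lambda_j)$ and $z\in\R$. Then
\[
\cL v_{j,z}(x)\le2\,\cL v(x)\quad(x\ge0),\qquad\cL v_{j,0}(x)\ge\tfrac12\,\cL v(x)\quad(x\ge\lambda_j).
\]
\end{lem}
\begin{proof}
Let $z$ be a root of $Q$, and put $P(x)=Q(x)p(-x)^2/(x-z)$. Then $P(D)v_Q=\alpha\ee^{zt}$, and $\alpha>0$ by Lemma \ref{lem:zeros}(ii). Let $Q_1$ arise from $Q$ by moving this root to $z_1>z$. The difference $v_{Q_1}-v_Q$ has zeros of order $N$ at both endpoints, and
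\[
(D-z_1)P(D)(v_{Q_1}-v_Q)=(z_1-z)\alpha\ee^{zt}>0 .
\]
By Lemma \ref{lem:zeros}(ii), it is positive on $(1,\infty)$ and, as $N$ is even, on $(0,1)$.

Now write $s=\lambda_j$, $P_0(x)=p(x)^2p(-x)^2/(x^2-s^2)$ and $P(x)=(x+s)P_0(x)$. Then $P_0(D)v=\alpha_1\ee^{st}-\alpha_2\ee^{-st}$ for some constants. As $P_0$ is even, $P_0(D)\tilde v$ is the reflection of this function. Thus
\[
P(D)v=2s\alpha_1\ee^{st},\qquad P(D)\tilde v=-2s\alpha_2\ee^{-s}\ee^{st}.
\]
Lemma \ref{lem:zeros}(ii) gives $\alpha_1,\alpha_2>0$. With $\gamma=\alpha_1\ee^s/\alpha_2$, we obtain
\[
P(D)(v+\gamma\tilde v)=0,\qquad P_0(D)(v+\gamma\tilde v)=\alpha_2(\gamma^2-1)\ee^{-st}.
\]
The function $v+\gamma\tilde v$ has $2N-2=\deg P_0$ zeros at the endpoints and is negative just to the right of $t=1$. Hence $\gamma<1$.

The difference $v+\gamma\tilde v-v_{j,z}$ has zeros of order $N$ at $0$ and of order $N-1$ at $1$. Its image under $P(D)$ is $-P(D)v_{j,z}<0$. So it is negative on $(1,\infty)$ and positive on $(0,1)$. Since $\Theta(x)\le1$ for $x\ge0$, the upper bound follows.

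For the lower bound, let $V(t)=\int_0^t(v-\tilde v)$, which has zeros of order $N$ at both endpoints. We have $DP(D)V=(1+1/\gamma)P(D)v$ and $DP(D)v=sP(D)v$. Therefore
\[
v_{j,0}=v-\frac{s\gamma}{1+\gamma}\,V .
\]
Finally, $\gamma/(1+\gamma)<1/2$ and $\cL V(x)=(\cL v(x)-\cL\tilde v(x))/x\le\cL v(x)/x$ for $x>0$.
\end{proof}

\begin{prop}\label{prop:pi}
Let $\mu$ have finite support, and put $d\rho=\ell\,d\mu$. There is a positive measure $\nu$ with the same total mass as $\rho$ such that
\begin{equation}\label{eq:nu}
\tfrac12\nu\le\rho\le2\nu\qquad\text{and}\qquad\int\frac{d\nu(x)}{x-\lambda_j}=0\quad(j=1,\dots,r).
\end{equation}
\end{prop}
\begin{proof}
Criticality means that the coefficients of $t\eps_{\lambda_j}$ in $\Pi h$ vanish. These are $r$ homogeneous linear equations for $\mu$. Atoms at the points $\lambda_j$ affect neither these equations nor $\rho$, so we remove them. The nonnegative solutions on the remaining support form a polyhedral cone whose extreme rays have at most $r+1$ atoms. The assertion is additive in $\mu$, so we may assume that $\mu$ spans such a ray.

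Then $f=h-\Pi h$ is a nonzero sum of at most $2r+1$ exponentials, and it changes sign $2r$ times. By Descartes' rule, it has exactly $2r+1$ coefficients, and they alternate. The $r+1$ masses $\mu_k$ are positive, so their positions interlace with the nodes:
\[
0\le x_0<\lambda_1<x_1<\dots<\lambda_r<x_r .
\]
Let $\chi(x)=\prod_k(x-x_k)$ and $Q_k(x)=p(x)\chi(x)/(x-x_k)$. We take \eqref{eq:parts} for $Q=Q_k$ and sum it over the exponents of $f$, weighted by their coefficients. Since $f\perp W$, this gives
\[
\mu_k\,p(x_k)\chi'(x_k)\,\cL v_{Q_k}(x_k)=f(0).
\]
Also $f(0)=\int\ell\,d\mu$ by Lemma \ref{lem:kernel}. Let $\nu$ have the mass $\nu_k=f(0)p(x_k)/\chi'(x_k)>0$ at $x_k$. The expansion $f(0)p(z)/\chi(z)=\sum_k\nu_k/(z-x_k)$ shows that $\nu$ has total mass $f(0)$ and satisfies the equations in \eqref{eq:nu}. Moreover,
\[
\frac{\nu_k}{\rho(\{x_k\})}=\frac{\cL v_{Q_k}(x_k)}{\cL v(x_k)} .
\]
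It remains to apply Lemma \ref{lem:compare}. The ordered points $x_i$, $i\ne k$, are bounded above by $\lambda_2,\dots,\lambda_r,x_r$. Hence $v_{Q_k}\le v_{1,x_r}$, and the ratio is at most $2$. For $k=0$, we have $v_{Q_0}\ge v$. For $k\ge1$, the inequalities $x_0\ge0$ and $x_i>\lambda_i$ give $v_{Q_k}\ge v_{k,0}$. Since $x_k>\lambda_k$, the ratio is at least $1/2$.
\end{proof}

Our test function will be built from the residual $\psi_b$ of a fast mode. We need to know that it has little energy at low frequencies.

\begin{lem}\label{lem:low}
Let $b>\lambda_r$ and $\Psi=\cL\psi_b$. For all $s>0$,
\[
\frac1{2\pi}\int_\R|\Psi(\ii\omega-1)|^2d\omega\le\ee^2\|\psi_b\|^2,\qquad
\frac1{2\pi}\int_\R\frac{|\Psi(\ii\omega-1)|^2}{\omega^2+s^2}\,d\omega\le\frac{\ee^2\|\psi_b\|^2}{sb}.
\]
\end{lem}
\begin{proof}
Write $\psi=\psi_b$. The first integral equals $\|\ee^t\psi\|^2$. For the second, note that $W$ is invariant under translation, so that
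\[
\int_0^1\psi(t)\psi(t+\tau)\,dt=\ee^{-b\tau}\|\psi\|^2\qquad(\tau\ge0).
\]
Put $c=s+1$, multiply by $\ee^{-c\tau}$ and integrate over $\tau>0$. This gives
\[
\frac{\|\psi\|^2}{b+c}=\frac12\int_0^1\!\!\int_0^1\psi(t)\psi(t')\ee^{-c|t-t'|}\,dt\,dt'+\Psi(-c)\int_1^\infty\psi(t)\ee^{-ct}dt .
\]
The last term is positive by Lemma \ref{lem:pos}. By Plancherel's theorem, the first term on the right equals $c\int_0^\infty\zeta^2dt$, where $\zeta(t)=\int_0^{\min(t,1)}\ee^{-c(t-t')}\psi(t')\,dt'$. For $t\ge1$, the function $\zeta$ is a multiple of $\ee^{-ct}$. Therefore
\[
\int_0^\infty\ee^{2t}\zeta^2dt\le\ee^2\,\frac cs\int_0^\infty\zeta^2dt\le\frac{\ee^2\|\psi\|^2}{s(b+c)} .
\]
The Fourier transform of $\ee^t\zeta$ is $\Psi(\ii\omega-1)/(\ii\omega+s)$, which concludes the proof.
\end{proof}

We can now prove the main result, which we state for a general horizon.

\begin{thm}\label{thm:main}
Let $\supp\mu\subset[x_{\min},x_{\max}]\subset[0,\infty)$, and put
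\[
\kappa=\frac{1+Tx_{\max}}{1+Tx_{\min}} .
\]
Under \eqref{eq:sym}, one may take $\kappa=\operatorname{cond}_2(I-TA)\le1+T\|A\|$. Every real critical model $g$ of order $r$ satisfies
\[
\|h-g\|\le32\sqrt\kappa\;\cE_r .
\]
\end{thm}
\begin{proof}
Let $T=1$, $a=1+x_{\min}$ and $b=1+x_{\max}$. We first assume that $\mu$ has finite support. We scale $\mu$ so that the measures $\rho$ and $\nu$ of Proposition \ref{prop:pi} have mass one, and we put
\[
K_b=K(b,b),\qquad\theta=\int\frac{a}{1+x}\,d\nu(x)\in(0,1].
\]

\emph{Upper bound for $g$.} For $x,x'\in\supp\mu$, Lemma \ref{lem:kernel} gives
\[
K(x,x')\le\ee\,K(x+1,x')\le\ee\,\frac{1-\Theta(b)^2}{1+x}=\frac{2\ee\,bK_b}{1+x}.
\]
Since $h-g=\int\psi_x\,d\mu$ and $\rho\le2\nu$, we obtain
\begin{equation}\label{eq:upper}
\|h-g\|^2=\iint K\,d\rho\,d\rho\le4\ee\,\kappa\,\theta K_b .
\end{equation}

\emph{Control of a competitor.} Let $q(-D)\tilde g=0$ with $q$ monic of degree $r$. Put $R=q/p$ and $J=\int|R|^2d\nu$. Then $J>0$, since $\nu$ has at least $r+1$ atoms. As a function of $x$, the quotient $(R(x)-R(z))/(x-z)$ is a combination of the functions $1/(x-\lambda_j)$. Hence \eqref{eq:nu} implies
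\[
R(z)\,m(z)=\int\frac{R(x)}{x-z}\,d\nu(x),\qquad\text{where }m(z)=\int\frac{d\nu(x)}{x-z}.
\]
Let $z=\ii\omega-1$, write $\xi=1+x\in[a,b]$, and put $S_k=\int\xi^k(\xi^2+\omega^2)^{-1}d\nu$. Then $m(z)=S_1+\ii\omega S_0$ and $S_1\ge aS_0$. The Cauchy--Schwarz inequality gives
\[
|R(z)|^2\le\frac{JS_0}{|m(z)|^2}\le J\,\Gamma(\omega),\qquad\Gamma(\omega):=\frac1{\sqrt{a^2+\omega^2}\,|m(z)|}.
\]
It also gives
\[
\sqrt{a^2+\omega^2}\,|m(z)|\ge aS_1+\omega^2S_0\ge\theta,\qquad
\sqrt{b^2+\omega^2}\,|m(z)|\ge bS_1+\omega^2S_0\ge1,
\]
where we used $(a\xi+\omega^2)/(\xi^2+\omega^2)\ge a/\xi$. Thus the even function $\Gamma$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(\omega)^2\le\min\Big\{\frac1{\theta^2},\,1+\frac{b^2}{\omega^2}\Big\}\le1+\frac{2b^2}{\omega^2+b^2\theta^2}.
\end{equation}

\emph{Lower bound for the competitor.} Let $\Psi=\cL\psi_b$. By the division rule, $q\bar q\,\Psi/p^2=\cL f$ for a real $f\in L^2(0,1)$, and $\int_0^1f\tilde g\,dt=0$. By \eqref{eq:Gamma} and Lemma \ref{lem:low} with $s=b\theta$,
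\[
\|f\|^2\le\|\ee^tf\|^2\le\frac{J^2}{2\pi}\int_\R\Gamma(\omega)^2|\Psi(\ii\omega-1)|^2d\omega
\le\ee^2J^2\Big(1+\frac2\theta\Big)\|\psi_b\|^2\le\frac{3\ee^2}\theta J^2\ell(b)^2K_b .
\]
On the other hand, $\Psi(x)=\ell(x)\ell(b)K(x,b)$, and $K(x,b)\ge K_b$ on $\supp\mu$. With $\rho\ge\nu/2$, this yields
\[
\langle h,f\rangle=\int|R|^2\Psi\,d\mu\ge\tfrac12J\ell(b)K_b .
\]
Consequently,
\[
\|h-\tilde g\|^2\ge\frac{\langle h,f\rangle^2}{\|f\|^2}\ge\frac{\theta K_b}{12\,\ee^2}.
\]
Together with \eqref{eq:upper}, we get $\|h-g\|^2\le48\,\ee^3\kappa\,\|h-\tilde g\|^2$, and $48\,\ee^3<32^2$.

\emph{General measures.} By Carath\'eodory's theorem, there are finitely supported positive measures $\mu_M$ on $\supp\mu$ that agree with $\mu$ on the functions $\cL\phi$, $\phi\in W$, and on all polynomials of degree at most $M$. For $M\ge2r$, they have more than $r$ atoms, and $g$ is critical for each of them. Their impulse responses converge uniformly to $h$ on $[0,1]$. So the inequality for a fixed $\tilde g$ passes to the limit.
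\end{proof}

The factor in Theorem \ref{thm:main} can be traded for a few states. We use the following bound for Zolotarev's problem, see \cite{BT}. For $0<a<b$ and $k\ge1$, there are $\zeta_1,\dots,\zeta_k\in[a,b]$ with
\begin{equation}\label{eq:zolo}
\max_{a\le\xi\le b}\ \prod_{j=1}^k\Big(\frac{\xi-\zeta_j}{\xi+\zeta_j}\Big)^2\le Z_k:=4\exp\Big(-\frac{\pi^2k}{\ln(4b/a)}\Big).
\end{equation}

\begin{cor}\label{cor:states}
Under the assumptions of Theorem \ref{thm:main}, every real critical model $g$ of order $r+k$ satisfies
\[
\|h-g\|\le348\sqrt\kappa\,\exp\Big(-\frac{\pi^2k}{\ln(4\kappa)}\Big)\cE_r .
\]
In particular, $\|h-g\|\le\cE_r$ if $k\ge\pi^{-2}\ln(4\kappa)\ln(348\sqrt\kappa)$.
\end{cor}
\begin{proof}
Let $T=1$, and let $a,b$ be as in the previous proof. Choose $\sigma\in[0,\infty)^r$ with $d(\sigma)=\cE_r$. Append the nodes $\zeta_j-1$ to obtain $\sigma'\in[0,\infty)^{r+k}$, and put $f_0=h-\Pi_{\sigma'}h$. The division rule defines $f\perp W_\sigma$ by
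\[
\cL f(z)=\cL f_0(z)\prod_{j=1}^k\Big(\frac{z+1+\zeta_j}{z+1-\zeta_j}\Big)^2 .
\]
The product has modulus one on the line $\operatorname{Re}z=-1$. Hence $\|f\|\le\|\ee^tf\|=\|\ee^tf_0\|\le\ee\|f_0\|$. By Lemma \ref{lem:pos} and \eqref{eq:zolo}, we have $0\le\cL f_0\le Z_k\cL f$ on $\supp\mu$. Therefore
\[
\|f_0\|^2=\langle h,f_0\rangle\le Z_k\langle h,f\rangle\le\ee\,Z_k\,\cE_r\|f_0\| .
\]
Theorem \ref{thm:minimizers} now gives $\cE_{r+k}\le\|f_0\|\le\ee\,Z_k\cE_r$. The claim follows from Theorem \ref{thm:main} and $128\,\ee<348$.
\end{proof}

For instance, if $\kappa\le10^4$, then every real critical model of order $r+12$ is at least as accurate as the best model of order $r$. If $\kappa\le10^6$, then order $r+20$ suffices. By Theorem \ref{thm:conv}, this applies to the limit of Algorithm \ref{alg} for any initial model.

\section{Examples}\label{sec:examples}

The examples in this section are analytical. We begin with systems that show the sharpness of Theorem \ref{thm:main} and Corollary \ref{cor:states}. In both cases, a critical model spends all of its poles on fast modes and misses a dominant slow one.

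\begin{prop}\label{prop:sharp}
Let $T=1$ and $\kappa=\operatorname{cond}_2(I-A)$.
\begin{itemize}
\item[(i)] For every $r$, there are $c_r>0$ and asymptotically stable systems \eqref{eq:sym} with $\kappa\to\infty$ that have real critical models $g$ of order $r$ with $\|h-g\|\ge c_r\sqrt\kappa\,\cE_r$.
\item[(ii)] There are asymptotically stable systems \eqref{eq:sym} with $\kappa\to\infty$ that have real critical models $g$ of order at least $(\ln\kappa)^2/500$ with $\|h-g\|/\cE_1\to\infty$.
\end{itemize}
\end{prop}
\begin{proof}
Let $M\to\infty$ and $\Lambda=\ee^M$. In case (i), we fix $r$ and put $\eta=1$. In case (ii), we put $r=\lfloor M^2/200\rfloor$ and $\eta=50/M$. Define $a_l=\Lambda\ee^{l\eta}$ for $l=1,\dots,2r$, and $\lambda_j=a_{2j-1}$. By the first observation in the proof of Proposition \ref{prop:step}, there are unique coefficients $\beta_l$ with
\begin{equation}\label{eq:example}
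f=\eps_1+\sum_{l=1}^{2r}\beta_l\eps_{a_l}\perp W_\lambda .
\end{equation}
They alternate by Lemma \ref{lem:zeros}, so $\beta_{2j}>0$. Hence $h=\eps_1+\sum_j\beta_{2j}\eps_{a_{2j}}$ is the impulse response of a stable symmetric system of order $r+1$ with $\kappa=(1+a_{2r})/2$. The function $g=h-f$ is a real critical model of order $r$.

We compare \eqref{eq:example} with the same linear system posed on $(0,\infty)$. The matrix of the latter has the entries $(a_l+\lambda_j)^{-1}$ and $(a_l+\lambda_j)^{-2}$, all at most one. For large $M$, the $a_l$ are at least one apart. The confluent Cauchy formula then shows that the determinant has modulus
\[
\frac{\prod_{l<m}(a_m-a_l)\prod_{i<j}(\lambda_j-\lambda_i)^4}{\prod_{l,j}(a_l+\lambda_j)^2}\ge(2a_{2r})^{-4r^2}.
\]
So the inverse matrix and the solution $\beta^\infty$ have norm $\exp(O(M^5))$. Restricting the integrals to $(0,1)$ changes the data by $O(\ee^{-\Lambda})$, and thus $\beta=\beta^\infty+O(\ee^{-\Lambda/2})$. In particular, $f\to\eps_1$ uniformly on $[1/2,1]$. This gives $\|h-g\|\ge1/3$ for large $M$.

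The solution on $(0,\infty)$ has the Laplace transform
\[
\frac{\alpha\,p_\lambda(z)^2}{(z+1)\prod_l(z+a_l)},\qquad\alpha=\frac{\prod_l(a_l-1)}{\prod_j(\lambda_j+1)^2}\le\ee^{r\eta}.
\]
We take residues and use $\int_0^\infty\ln\coth(s/2)\,ds=\pi^2/4$ to find
\[
|\beta_m^\infty|\le\ee^{r\eta}\frac{2a_m}{a_m-1}\prod_{l\ne m}\frac{a_m+a_l}{|a_m-a_l|}
\le3\ee^{r\eta}\prod_{i\ge1}\coth^2\frac{i\eta}2\le3\exp\Big(r\eta+\frac{\pi^2}{2\eta}\Big).
\]
Since $\|\eps_{a_l}\|\le(2\Lambda)^{-1/2}$, it follows for large $M$ that
\[
\cE_r\le\cE_1\le\|h-\eps_1\|\le3r\exp\Big(r\eta+\frac{\pi^2}{2\eta}-\frac M2\Big).
\]
In case (i), the right side is at most a constant depending on $r$ times $\kappa^{-1/2}$. In case (ii), it is at most $3r\ee^{-3M/20}$, which tends to zero, while $\ln\kappa\le3M/2$.
\end{proof}

At the other extreme, Table \ref{tab} lists impulse responses whose densities satisfy the assumption of Theorem \ref{thm:unique}. For each of them, and for all $r$ and $T$, the best $L^2(0,T)$-approximation by an exponential polynomial of order $r$ is unique, even when complex exponents are allowed. Algorithm \ref{alg} converges to it.

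\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Impulse response & Density $w(x)$, up to a constant\\
\hline
$t^{-\alpha}$, \ $0<\alpha<1/2$ & $x^{\alpha-1}$\\
\hline
$(t+\delta)^{-\alpha}$, \ $\alpha,\delta>0$ & $x^{\alpha-1}\ee^{-\delta x}$\\
\hline
$e_1^\top\ee^{At}e_1$, \ $A=\operatorname{tridiag}(1,-2,1)$ on $\ell^2(\mathbb N)$ & $\sqrt{x(4-x)}$ on $(0,4)$\\
\hline
\end{tabular}
\caption{Systems with a single real critical model of each order.}
\label{tab}
\end{table}

\section{Conclusions}

For symmetric SISO systems, the first-order conditions of time-limited $\mathcal H_2$ reduction carry a global guarantee. A solution with real poles is within the factor $32\sqrt\kappa$ of the best model of its order, and $O(\log^2(2\kappa))$ additional states remove this loss. Neither growth rate can be improved. All global minimizers are among these solutions, and a descent iteration reaches one of the solutions from any initial model. For spectral densities that are log-concave on a logarithmic scale, it reaches the global minimizer.

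The proofs rely on the positivity of the spectral measure and on counting real zeros. They do not cover nonsymmetric systems or several inputs and outputs. For stationary points with nonreal poles, we have shown only that they are not globally optimal. Whether such a point can be a local minimizer for a symmetric system is not settled here.

\end{document}
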